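\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\sloppy

\title{Quasi-Cyclic LDPC Codes with Linear Minimum Distance up to a Fixed Power of the Determinant Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary quasi-cyclic code with $m$ block rows, $n>m$ block columns and column weights at most $\ell$ has minimum distance at most $(m+1)\ell^m$. Hence its distance can be linear in the length $N=ns$ only if the circulant size $s$ is $O(\ell^m)$. This condition is shown to be sufficient up to a constant factor in the exponent. If $m\ge\mu n$ and $n,\ell$ are large enough, then for every $s\le\ell^{\gamma m}$ some such code has distance at least $\delta N$, where $\gamma,\delta>0$ depend only on $\mu$. For $\ell\le m$ the code can be taken of type~1. For fixed $m,n$ and unrestricted type, $s=O(\ell^m)$ itself is sufficient.
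\end{abstract}

\section{Introduction}
This paper is concerned with the parameters for which quasi-cyclic low-density parity-check (QC LDPC) codes \cite{G,MD,F} can have minimum distance linear in the code length. The parity-check matrix of such a code is an $m\times n$ array of sparse circulants of size $s$, and the length is $N=ns$. Large circulants give a short description and simple hardware, but they limit the distance. We ask how large $s$ can be when the column weights are at most $\ell$.

For an array of circulant permutation matrices with $m<n$, the distance is bounded by $(m+1)!$ in \cite{MD}, and in \cite{SV} this is extended to arbitrary arrays. In \cite{FR} Frolov and Rybin give a bound for type-1 codes in terms of the column weights, which is at most $(m+1)\ell^m$. They deduce a necessary condition for linear growth of the distance; in particular $s=O(\ell^m)$ is required. In \cite{K} the value $(m+1)!$ is attained for fixed $m,n$ and very large $s$, where the relative distance tends to zero.

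Less is known about sufficiency. Good QC codes with dense circulants are classical \cite{CPW,Ka}. In \cite{PK} good QC LDPC codes with $s=\Omega(N/\log N)$ are obtained, and in \cite{JMOPT} they are made explicit. Their symbols are the edges of an expanding cyclic lift of a graph. Such a lift ceases to expand when $\log s$ exceeds a constant times the number of base edges \cite{ACKM}. So this approach gives $\log s=O(n)$ whatever the weights are, whereas the necessary condition allows $\log s\approx m\log\ell$.

Three existence results are proved here.
\begin{itemize}
\item For fixed $m<n$ and unrestricted type, linear distance is attainable if and only if $s=O(\ell^m)$ (Theorem~\ref{t:fixed}).
\item For $\mu n\le m<n$ and large $n,\ell$, distance $\delta N$ is attainable for every $s\le\ell^{\gamma m}$, where $\gamma,\delta>0$ depend only on $\mu$. For $\ell\le m$ it is attained by a type-1 code. This is the main result (Theorem~\ref{t:main}).
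\item In the same setting $\gamma$ can be replaced by $1-\varepsilon$ if $\delta$ is replaced by $K^{-m}$. Here $K$ and the thresholds for $n,\ell$ depend on $\mu,\varepsilon$ (Theorem~\ref{t:exp}).
\end{itemize}
Consequently, among codes with $m<n$, the largest circulant size of good type-1 codes has order $N\log\log N/\log N$; this is reached with weights $O(\log N/\log\log N)$. Also, for every $\beta>0$ there are good codes with constant $n$ and weights at most $N^\beta$, whose rate and relative distance do not depend on $\beta$. In all these results the base matrix is constructed together with the code and is not prescribed.

Section~\ref{s:prel} fixes the notation and recalls the necessary condition. Section~\ref{s:dist} contains the construction and the lower bounds.

\section{Preliminaries}\label{s:prel}
All codes are binary, and $1\le m<n$ throughout. Let $\mathbf H(x)$ be an $m\times n$ matrix over $\F_2[x]/(x^s-1)$; zero rows are allowed. It defines the QC code
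\[
\mathcal C=\{\mathbf c(x)=(c_1(x),\dots,c_n(x)):\ \mathbf H(x)\mathbf c^T(x)=\mathbf 0\}
\]
of length $N=ns$ and rate at least $1-m/n$. We write $\|\cdot\|$ for the number of non-zero coefficients and $D(\mathcal C)$ for the minimum distance.

The weight matrix $\mathbf H^{(W)}$ is obtained by replacing each entry of $\mathbf H(x)$ by its weight. The code is of \emph{type~1} if $\mathbf H^{(W)}$ consists of zeros and ones. We call $\mathcal C$ an \emph{$(m,n,s,\ell)$ code} if all row sums and all column sums of $\mathbf H^{(W)}$ are at most $\ell$, where $\ell\ge1$.

\begin{lemma}[cf.\ \cite{MD,SV,FR}]\label{l:upper}
If the column sums of $\mathbf H^{(W)}$ are at most $\ell$, then $D(\mathcal C)\le(m+1)\ell^m$.
\end{lemma}
\begin{proof}
Take a non-zero minor of $\mathbf H(x)$ of the largest order $\rho$, the empty minor being $1$, and adjoin one more column. The $\rho+1$ cofactors of this $\rho\times(\rho+1)$ submatrix, completed by zeros, form a non-zero word. Its product with a row of $\mathbf H(x)$ is either a determinant with a repeated row or a minor of order $\rho+1$, so it is a codeword. Each cofactor has at most $\ell^\rho$ terms.
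\end{proof}

Since $m+1\le n$, we obtain the necessary condition
\begin{equation}\label{e:nec}
D(\mathcal C)\ge\delta N\quad\Longrightarrow\quad s\le\ell^m/\delta .
\end{equation}

\begin{remark}
The column sums of a type-1 code never exceed $m$. So for these codes \eqref{e:nec} also holds with $\ell=m$, and the range of interest is $\ell\le m$.
\end{remark}

Write $c_j(x)=\sum_{t\in\Z_s}c_{j,t}x^t$. The vector $\mathbf y_t=(c_{1,t},\dots,c_{n,t})$ is called the $t$-th \emph{layer} of the word, and we put
\[
A(\mathbf c)=\{t\in\Z_s:\ \mathbf y_t\ne\mathbf 0\}.
\]

Two kinds of rows of $\mathbf H(x)$ will be used. A \emph{constant row} has entries $0$ and $1$, and imposes the same parity check on every layer. A \emph{row with step} $a\in\Z_s$ is given by vectors $\mathbf g_0,\dots,\mathbf g_{p-1}\in\F_2^n$. Its $j$-th entry is $\sum_\tau g_{\tau,j}x^{-\tau a}$, and it imposes the equations
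\begin{equation}\label{e:row}
\sum_{\tau=0}^{p-1}\langle\mathbf g_\tau,\mathbf y_{t+\tau a}\rangle=0,\qquad t\in\Z_s .
\end{equation}
The residues $\tau a$ need not be distinct.

\begin{example}
For $a=4$, $\mathbf g_0=(1,1,0)$, $\mathbf g_1=(0,1,1)$ and $\mathbf g_2=(1,0,1)$ the row is
\[
\left[\,1+x^{-8}\quad 1+x^{-4}\quad x^{-4}+x^{-8}\,\right].
\]
It requires each sequence $\dots,\mathbf y_t,\mathbf y_{t+4},\mathbf y_{t+8},\dots$ to belong to a convolutional code of rate $2/3$.
\end{example}

\section{Minimum code distance}\label{s:dist}
The idea is to make a single row force $A(\mathbf c)$ to fill a constant fraction of a long arithmetic progression. For this we need a time-invariant convolutional code with one check, all of whose words are dense near every non-zero symbol. The statement is akin to bounds on active distances \cite{HJZZ}. Its proof uses the uniqueness argument for shift registers from \cite{Ma}.

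\begin{lemma}\label{l:conv}
For every $r\ge1$ there is $\theta=\theta(r)\in(0,1)$ with the following property. For every $p\ge1$ there are $\mathbf g_0,\dots,\mathbf g_{p-1}\in\F_2^r$ such that each sequence $(\mathbf u_t)_{t\in\Z}$ in $\F_2^r$ with $\mathbf u_0\ne\mathbf 0$ and
\begin{equation}\label{e:conv}
\sum_{\tau=0}^{p-1}\langle\mathbf g_\tau,\mathbf u_{t+\tau}\rangle=0,\qquad t\in\Z,
\end{equation}
has at least $\theta p$ non-zero terms $\mathbf u_t$ with $|t|<2p$.
\end{lemma}
\begin{proof}
Choose $0<\theta\le1/20$ with $H_2(\theta)+r\theta\le1/4$, where $H_2$ is the binary entropy. Put $U_t=(\mathbf u_t,\dots,\mathbf u_{t+p-1})\in\F_2^{rp}$. Then \eqref{e:conv} says that $\mathbf g=(\mathbf g_0,\dots,\mathbf g_{p-1})$ is orthogonal to every $U_t$.

Consider any sequence with $U_0\ne\mathbf 0$. Its \emph{rank} is the largest $\rho\le p$ such that $U_0,\dots,U_{\rho-1}$ are linearly independent. Its \emph{prefix} is $(\mathbf u_0,\dots,\mathbf u_{2\rho-1})$. We claim that the prefix is non-zero, and that the rank and the prefix determine $U_0,\dots,U_{\rho-1}$.

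This is clear for $\rho=p$. For $\rho<p$ there are $\alpha_i\in\F_2$ with
\[
\mathbf u_{t+\rho}=\sum_{i=0}^{\rho-1}\alpha_i\mathbf u_{t+i},\qquad 0\le t<p,
\]
so a zero prefix would give $U_0=\mathbf 0$. Let $\mathbf u'$ have the same rank and prefix, with coefficients $\alpha'_j$. Suppose that the two sequences agree at the indices $0,\dots,T-1$, where $2\rho\le T<p+\rho$. Applying both recurrences, in either order, gives
\[
\mathbf u_T=\sum_{i,j=0}^{\rho-1}\alpha_i\alpha'_j\,\mathbf u_{T-2\rho+i+j}=\mathbf u'_T .
\]
The claim follows by induction on $T$.

Call a prefix \emph{sparse} if it has at most $2\theta\rho$ non-zero terms. A non-zero sparse prefix exists only for $\rho\ge10$. The number of sparse prefixes of length $2\rho$ is at most $2^{2\rho(H_2(\theta)+r\theta)}\le2^{\rho/2}$. A uniformly random $\mathbf g$ is orthogonal to $\rho$ given independent vectors with probability $2^{-\rho}$. By the claim, the probability that \eqref{e:conv} has a solution with $U_0\ne\mathbf 0$ and a sparse prefix is at most $\sum_{\rho\ge10}2^{-\rho/2}<1$. Fix a $\mathbf g$ for which there is no such solution.

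Shifts of solutions are solutions. So whenever $U_t\ne\mathbf 0$, there is an interval starting at $t$, of length at most $2p$, in which the fraction of non-zero terms exceeds $\theta$. If $\mathbf u_0\ne\mathbf 0$, this applies to all $t$ with $-p<t\le0$. Starting at $t=-p+1$, place such intervals one after another until $0$ is covered. They are disjoint, lie in $(-p,2p)$ and have total length at least $p$.
\end{proof}

Let $p$, $\theta$ and steps $a_1,\dots,a_k\in\Z_s$ be given, and let $A\subseteq\Z_s$. An index $i$ is \emph{dense at} $t\in A$ if
\[
|\{\tau\in\Z:\ |\tau|<2p,\ t+\tau a_i\in A\}|\ge\theta p .
\]
The set $A$ is \emph{$h$-rich} if it is non-empty and at each of its points at least $h$ indices are dense.

For $I\subseteq\{1,\dots,k\}$ let $Z_I$ be the number of integer vectors $(\tau_i)_{i\in I}$ with all $|\tau_i|<4p$ and $\sum_{i\in I}\tau_ia_i=0$ in $\Z_s$. Put $Z=\sum_{|I|=h}Z_I$.

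\begin{lemma}\label{l:count}
If $\theta p\ge2$ and $A$ is $h$-rich, then $|A|\ge(\theta p/2)^h/Z$.
\end{lemma}
\begin{proof}
Fix $t_0\in A$ and make $h$ moves inside $A$. A move from $t$ consists of an index $i$ that is dense at $t$ and has not yet been used, together with an integer $\tau_i$ such that $0<|\tau_i|<2p$ and $t+\tau_ia_i\in A$. Since $\theta p-1\ge\theta p/2$, there are at least $h!\,(\theta p/2)^h$ sequences of moves.

Each sequence gives a vector $(\tau_i)\in\Z^k$ with exactly $h$ non-zero entries, and each vector arises from at most $h!$ sequences. So at least $(\theta p/2)^h$ such vectors have their endpoint $t_0+\sum\tau_ia_i$ in $A$. At most $Z_I$ of them have a given support $I$ and a given endpoint, as is seen by subtracting one of these vectors from all of them. Hence every point of $A$ is the endpoint of at most $Z$ vectors.
\end{proof}

These two lemmas settle the case of an array of fixed size.

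\begin{theorem}\label{t:fixed}
For every $n\ge2$ there is $c_n>0$ such that for all $m<n$, $s\ge1$ and $\ell\ge1$ there is an $(m,n,s,\ell)$ code, of unrestricted type, with
\[
D(\mathcal C)\ge c_n\min\{N,\ell^m\}.
\]
\end{theorem}
\begin{proof}
Let $\theta=\theta(n)$ and $p=\lfloor\ell/n\rfloor$. If $\theta p<2$, then $\ell^m$ is bounded in terms of $n$, and the zero matrix will do.

Otherwise take the vectors of Lemma~\ref{l:conv} for $r=n$, and form $k=m$ rows \eqref{e:row} with steps $a_i=p^{i-1}$. All row and column sums are at most $np\le\ell$. For a non-zero codeword $\mathbf c$, any $t\in A(\mathbf c)$ and any $i$, Lemma~\ref{l:conv} applies to the sequence $\mathbf u_\tau=\mathbf y_{t+\tau a_i}$. Thus $A(\mathbf c)$ is $m$-rich.

The integers $\sum\tau_ip^{i-1}$ with $|\tau_i|<4p$ lie in $(-8p^m,8p^m)$. Each has at most $8^m$ such representations, because $\tau_1,\tau_2,\dots$ are determined modulo $p$ one after another. Therefore $Z\le8^m(1+16p^m/s)$, and Lemma~\ref{l:count} gives
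\[
\|\mathbf c\|\ge|A(\mathbf c)|\ge\tfrac1{17}(\theta/16)^m\min\{s,p^m\}.
\]
It remains to use $p\ge\ell/(2n)$ and $s=N/n$.
\end{proof}

The constant $c_n$ obtained here tends to zero rapidly, and the codes are not of type~1. To remove the first drawback we bound rich sets by an eigenvalue argument, as in \cite{Ta,SS}, with random steps, as in \cite{AR}. A random long progression fails to average out a character of large order only with probability $O(1/p)$. This is what allows $s$ to be as large as $p^{\Omega(k)}$.

\begin{lemma}\label{l:spec}
Let $0<\theta<1$, $\sigma=\theta/64$ and $M=\lceil4^{1+1/\sigma}/\sigma\rceil$. Suppose that $p\ge M$, $k\ge6/\sigma$ and $s\le p^{\sigma k/6}$. Then there are $a_1,\dots,a_k\in\Z_s$ such that every $h$-rich set $A$ with $h\ge k/2$ satisfies $|A|\ge2\sigma s/M^2$.
\end{lemma}
\begin{proof}
Consider the Fej\'er kernel
\[
F(z)=\Bigl|\frac1{4p}\sum_{\tau=0}^{4p-1}e^{2\pi\mathrm i\tau z}\Bigr|^2=\sum_{|\tau|<4p}\kappa_\tau e^{2\pi\mathrm i\tau z},
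\]
where $\kappa_\tau=(4p-|\tau|)/(4p)^2$. We have $0\le F\le1$, and $F(z)\le(8pz)^{-2}$ for $0<|z|\le1/2$. For $\xi\in\Z_s$ put
\[
\lambda(\xi)=\frac1k\sum_{i=1}^kF(\xi a_i/s).
\]

Choose the $a_i$ independently and uniformly. Let $\xi$ have additive order $d>M$, and put $v=\min\{d,p\}\ge M$. Modulo $1$, the number $\xi a_i/s$ is uniform on the multiples of $1/d$. The inequality $F(z)>\sigma$ confines $z$ to an arc of length $1/(4p\sqrt\sigma)$. Hence
\[
\Pr[F(\xi a_i/s)>\sigma]\le\frac1d+\frac1{4p\sqrt\sigma}\le\frac2{v\sqrt\sigma}.
\]
If $\lambda(\xi)>2\sigma$, this event occurs for more than $\sigma k$ indices $i$. So
\[
\Pr[\lambda(\xi)>2\sigma]\le2^k\Bigl(\frac2{v\sqrt\sigma}\Bigr)^{\sigma k}\le v^{-\sigma k/2}\le d^{-3}.
\]
The second inequality uses $v\ge M$. The third uses $\sigma k\ge6$ when $v=d$, and $d\le s\le p^{\sigma k/6}$ when $v=p$.

There are at most $d$ elements of order $d$, and $\sum_{d>M}d^{-2}<1$. We can therefore fix the steps so that $\lambda(\xi)\le2\sigma$ for all $\xi$ of order greater than $M$. At most $M^2$ elements $\xi$ remain.

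Now let $A$ be $h$-rich, $\alpha=|A|/s$, and $f(\xi)=s^{-1}\sum_{t\in A}e^{-2\pi\mathrm i\xi t/s}$. Then $|f(\xi)|\le\alpha$ and $\sum_\xi|f(\xi)|^2=\alpha$. Put
\[
Q=\frac1{ks}\sum_{t\in A}\sum_{i=1}^k\sum_{|\tau|<4p}\kappa_\tau\mathbf 1_A(t+\tau a_i).
\]
All $\kappa_\tau$ are positive, and $\kappa_\tau\ge1/(8p)$ for $|\tau|<2p$. Richness thus gives $Q\ge\alpha\theta/16=4\sigma\alpha$. On the other hand, by Parseval's identity,
\[
Q=\sum_\xi|f(\xi)|^2\lambda(\xi)\le M^2\alpha^2+2\sigma\alpha .
\]
Since $\alpha>0$, we get $\alpha\ge2\sigma/M^2$.
\end{proof}

To obtain type~1 we shall replace a symbol by many disjoint sums of other symbols. The next lemma shows that this costs few rows. It is known from the theory of lifted codes, and we include the short proof.

\begin{lemma}[Guo, Kopparty and Sudan, \cite{GKS}]\label{l:lines}
Fix $\nu\ge2$ and $\eta>0$. For all large $q=2^b$, the incidence vectors of the lines of the affine space $\F_q^\nu$ span a binary space of dimension at most $\eta q^\nu$.
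\end{lemma}
\begin{proof}
The dimension may be computed over $\F_q$. The monomials $X_1^{e_1}\cdots X_\nu^{e_\nu}$ with $0\le e_i<q$ form a basis of the functions on $\F_q^\nu$. It suffices to show that all but a fraction $\eta$ of them sum to zero on every line.

By Lucas' theorem, the restriction of a monomial to a line with parameter $z$ is a combination of powers $z^{f_1+\dots+f_\nu}$, where each binary digit of $f_i$ is at most that of $e_i$. Such a power sums to zero over $\F_q$ unless $\sum f_i$ is a positive multiple of $q-1$.

Suppose that all the $e_i$ have zeros in the same $\nu$ consecutive positions of their $b$-digit expansions. Multiplication by $2$ modulo $q-1$ rotates the digits, so a suitable power of $2$ takes the $f_i$ to numbers $f'_i\le q/2^\nu-1$. Their sum is less than $q-1$. Hence $q-1$ divides $\sum f_i$ only if all $f_i=0$, and all line sums vanish. The fraction of monomials without such a common run of zeros is at most $(1-2^{-\nu^2})^{\lfloor b/\nu\rfloor}$, which tends to $0$.
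\end{proof}

We can now describe the codes.

\begin{lemma}\label{l:code}
For all $\mu,\varepsilon\in(0,1)$ there are $\theta,\delta_0\in(0,1)$ and $n_0,\ell_0$ such that the following holds. If $n\ge n_0$, $\mu n\le m<n$ and $\ell\ge\ell_0$, then there are integers $p,h,k$ with
\begin{equation}\label{e:par}
p\ge\ell^{1-\varepsilon/2},\qquad(1-\varepsilon/2)m\le h\le k\le m,
\end{equation}
and for every $s$ and all $a_1,\dots,a_k\in\Z_s$ there is an $(m,n,s,\ell)$ code such that, for every non-zero codeword $\mathbf c$,
\begin{equation}\label{e:prop}
A(\mathbf c)\text{ is $h$-rich}\quad\text{and}\quad\|\mathbf c\|\ge\delta_0n\,|A(\mathbf c)|.
\end{equation}
If $\ell\le m$, the code can be taken of type~1.
\end{lemma}
\begin{proof}
Put $\eta=\varepsilon\mu/8$, $k=m-\lfloor3\eta n\rfloor$ and $h=\lceil(1-\eta)k\rceil$. Then $k\ge(1-3\varepsilon/8)m\ge\eta n$, and the bounds on $h$ and $k$ in \eqref{e:par} hold. All constants below depend only on $\mu$ and $\varepsilon$.

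\emph{1) A code on the layers.} Let $r_0=\lceil6/\eta\rceil$. By \cite{G}, for all large lengths divisible by $r_0$ there are $(3,r_0)$-regular LDPC codes whose relative distance is at least a positive constant. Take one of length $r_0\lfloor n/r_0\rfloor$, and set the remaining coordinates to zero by checks of weight one. For large $n$ this gives a binary matrix $\mathbf H_0$ with $n$ columns, at most $\eta n$ rows and weights at most $r_0$. Its code has distance at least $\delta_0n$ for a constant $\delta_0>0$.

\emph{2) Groups of columns.} Fix an integer $r\ge\max\{r_0,2/(\delta_0\eta^2)\}$. For independent random permutations $\pi_1,\dots,\pi_r$ of $\{1,\dots,n\}$ put
\[
G_i=\{\pi_1(i),\dots,\pi_r(i)\},\qquad i=1,\dots,k .
\]
Each group has at most $r$ columns, and each column lies in at most $r$ groups. A given set of at least $\delta_0n$ columns misses a given collection of more than $\eta k$ groups with probability at most $(1-\delta_0)^{r\eta k}\le e^{-2n}$. There are at most $4^n$ such pairs. So we can fix the groups so that every set of at least $\delta_0n$ columns meets at least $h$ of them.

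\emph{3) Rows with steps.} Let $\nu=\lceil8/\varepsilon\rceil$, let $q$ be the largest power of $2$ with $3rq^\nu\le\ell$, and let $p=q^{\nu-3}$. For large $\ell$ we have
\[
p\ge2^{-\nu}\bigl(\ell/(3r)\bigr)^{1-3/\nu}\ge\ell^{1-\varepsilon/2}.
\]
We may also assume that $q\ge r$ and that Lemma~\ref{l:lines} applies.

Take $\theta=\theta(r)$ and $\mathbf g_0,\dots,\mathbf g_{p-1}\in\F_2^r$ from Lemma~\ref{l:conv}. Let $\mathbf y^{(i)}\in\F_2^r$ be the restriction of a layer $\mathbf y$ to $G_i$, padded with zeros. Let $\mathbf H(x)$ consist of the constant rows $\mathbf H_0$ and of $k$ rows, the $i$-th of which imposes
\begin{equation}\label{e:step}
\sum_{\tau=0}^{p-1}\langle\mathbf g_\tau,\mathbf y^{(i)}_{t+\tau a_i}\rangle=0,\qquad t\in\Z_s .
\end{equation}
There are at most $m$ rows, and all row and column sums are at most $r+rp\le\ell$.

Let $\mathbf c$ be a non-zero codeword and $t\in A(\mathbf c)$. Then $\mathbf y_t$ has weight at least $\delta_0n$, so $\mathbf y^{(i)}_t\ne\mathbf 0$ for at least $h$ indices $i$. By Lemma~\ref{l:conv}, applied to $\mathbf u_\tau=\mathbf y^{(i)}_{t+\tau a_i}$, each of these indices is dense at $t$. This proves \eqref{e:prop}.

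\emph{4) Passing to type~1.} Suppose $\ell\le m$. Split the columns into blocks of size $q^\nu$, and identify each block with $\F_q^\nu$. Fewer than $q^\nu\le n/(3r)\le\eta n$ columns are left over. Set these to zero by constant rows of weight one, and delete their terms from \eqref{e:step}.

In each block choose lines whose incidence vectors form a basis of the span of all lines, and add them as constant rows. By Lemma~\ref{l:lines} there are now at most $3\eta n$ constant rows, and so at most $m$ rows in all. The constant rows imply that, for every line $L$ through a column $j$,
\begin{equation}\label{e:line}
c_{j,t}=\sum_{j'\in L\setminus\{j\}}c_{j',t},\qquad t\in\Z_s .
\end{equation}

Fix $i$. Equation \eqref{e:step} is a sum of at most $rp$ terms $c_{j,t+\tau a_i}$, indexed by pairs $(j,\tau)$. For each pair choose a line $L_{j,\tau}$ through $j$ so that the sets $L_{j,\tau}\setminus\{j\}$ are pairwise disjoint. This can be done greedily. Indeed, fewer than $rpq\le q^{\nu-1}$ points are ever used, while at least $q^{\nu-1}$ lines pass through $j$ and they meet only in $j$.

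Replace each term by the sum \eqref{e:line} over its line. In the presence of the constant rows the new equation is equivalent to \eqref{e:step}. So the new code is a subcode of the code of step~3, and \eqref{e:prop} still holds. By disjointness, every entry of the new row is zero or a single monomial $x^{-\tau a_i}$. Doing this for all $i$ gives a type-1 code.

Its row sums are at most $rpq\le\ell$. A column occurs in the $i$-th new row only if $G_i$ meets its block, which happens for at most $rq^\nu$ indices $i$. So the column sums are at most $r+q^\nu+rq^\nu\le\ell$.

In both cases we add zero rows to reach exactly $m$ rows.
\end{proof}

\begin{theorem}\label{t:main}
For every $\mu\in(0,1)$ there are $\gamma,\delta\in(0,1)$ and $n_0,\ell_0$ such that whenever
\[
n\ge n_0,\quad\mu n\le m<n,\quad\ell\ge\ell_0,\quad1\le s\le\ell^{\gamma m},
\]
there is an $(m,n,s,\ell)$ code with
\[
D(\mathcal C)\ge\delta N .
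\]
If $\ell\le m$, the code can be taken of type~1.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:code} with $\varepsilon=1/2$. Then $h\ge k/2$ and $p^k\ge\ell^{m/2}$ by \eqref{e:par}. Take $\sigma$ and $M$ from Lemma~\ref{l:spec} and put $\gamma=\sigma/12$, so that $s\le p^{\sigma k/6}$. Increase $n_0$ and $\ell_0$ so that $k\ge6/\sigma$ and $p\ge M$. With the steps given by Lemma~\ref{l:spec}, property \eqref{e:prop} yields the result for $\delta=2\sigma\delta_0/M^2$.
\end{proof}

The same construction approaches the exponent $m$ of Lemma~\ref{l:upper}, at the cost of a factor that does not depend on $\ell$ or $s$.

\begin{theorem}\label{t:exp}
For all $\mu,\varepsilon\in(0,1)$ there are $K,n_0,\ell_0$ such that for $n\ge n_0$, $\mu n\le m<n$, $\ell\ge\ell_0$ and every $s\ge1$ there is an $(m,n,s,\ell)$ code with
\[
D(\mathcal C)\ge K^{-m}\min\{N,\ell^{(1-\varepsilon)m}\}.
\]
If $\ell\le m$, the code can be taken of type~1.
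\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:code}, with $n_0,\ell_0$ so large that $h\ge3$ and $\theta p\ge2$. Choose the steps independently and uniformly.

Let $|I|=h$. If a non-zero integer vector $(\tau_i)_{i\in I}$ has greatest common divisor $d$, then $\sum\tau_ia_i=0$ with probability $\gcd(d,s)/s\le d/s$. Among the vectors with all $|\tau_i|<4p$ we have $d<4p$, and at most $(12p/d)^h$ of them have a given $d$. Hence
\[
\mathbb E Z_I\le1+\frac{(12p)^h}{s}\sum_{d\ge1}d^{1-h}\le1+\frac{2(12p)^h}{s}.
\]
So for some choice of the steps $Z\le2^k(1+2(12p)^h/s)$. By Lemma~\ref{l:count} and \eqref{e:prop},
\[
D(\mathcal C)\ge\tfrac13\delta_0n\,(\theta/48)^m\min\{s,p^h\}.
\]
Finally, $p^h\ge\ell^{(1-\varepsilon)m}$ by \eqref{e:par}.
\end{proof}

\begin{remark}
No arithmetic condition on $s$ is needed. In particular $s$ may be a prime or a power of two.
\end{remark}

\begin{remark}
The column weight distribution can be prescribed. Let the required weights satisfy $\ell\le l_j\le m/2$. Apply Theorem~\ref{t:main} with $\lfloor m/2\rfloor$ rows and $\mu/3$ in place of $\mu$. Then put monomials into the other rows until column $j$ has weight $l_j$. This gives a type-1 subcode, so $D(\mathcal C)\ge\delta N$ for all $s\le\ell^{\gamma m}$, with new constants that again depend only on $\mu$. The added rows may have weight greater than $\ell$.
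\end{remark}

\begin{corollary}
For every $R\in(0,1)$ there is $\delta>0$ such that codes of rate at least $R$ with $D(\mathcal C)\ge\delta N$ and $N\to\infty$ exist in each of the following forms.
\begin{enumerate}
\item For any fixed $\ell\ge\ell_0(R)$: type~1, weights at most $\ell$, and $s=\Omega(N\log\ell/\log N)$.
\item Type~1, weights $O(\log N/\log\log N)$, and $s=\Omega(N\log\log N/\log N)$.
\item For any fixed $\beta\in(0,1)$: unrestricted type, fixed $n=O(1/\beta)$, weights at most $s^\beta$, and every large $s$.
\end{enumerate}
The implied constants depend only on $R$. Among codes with $m<n$ and linear distance, the orders of $s$ in 1) and 2) and the order of $n$ in 3) are optimal. In 2) this holds among type-1 codes of arbitrary weights.
\end{corollary}
\begin{proof}
Use Theorem~\ref{t:main} with $m=\lfloor(1-R)n\rfloor$ and $\mu=(1-R)/2$. For 1) take $s=\lfloor\ell^{\gamma m}\rfloor$, so that $\log N=\Theta(n\log\ell)$. For 2) do the same with $\ell=m$, so that $\log N=\Theta(n\log n)$. For 3) take $\ell=\lfloor s^\beta\rfloor$ and the least admissible $n$ with $\gamma\beta m\ge2$.

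Conversely, \eqref{e:nec} gives $\log N=O(n\log\ell)$. For type~1 it gives $\log N=O(n\log n)$. For $\ell\le s^\beta$, fixed $n$ and $s\to\infty$ it gives $n>1/\beta$.
\end{proof}

\begin{corollary}
Let $\mu,\varepsilon\in(0,1)$ and $\mu n\le m<n$, and let $n,\ell$ be large enough in terms of $\mu,\varepsilon$. Put $B=\min\{N,\ell^m\}$. For every $s$, the largest minimum distance $D^*$ of an $(m,n,s,\ell)$ code satisfies
\[
B^{1-\varepsilon}\le D^*\le\min\{N,(m+1)\ell^m\}.
\]
For $\ell\le m$ the same holds within the class of type-1 codes.
\end{corollary}
\begin{proof}
The upper bound follows from Lemma~\ref{l:upper}. If $s\le\ell^{\gamma m}$, Theorem~\ref{t:main} gives $D^*\ge\delta N\ge N^{1-\varepsilon}$ for large $n$. Otherwise $B\ge\ell^{\gamma m}$. Theorem~\ref{t:exp} with $\varepsilon/2$ then gives $D^*\ge K^{-m}B^{1-\varepsilon/2}$, and $K^m\le B^{\varepsilon/2}$ as soon as $\ell^{\gamma\varepsilon/2}\ge K$.
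\end{proof}

\section{Conclusion}
For $\mu n\le m<n$ and large $n,\ell$, the largest circulant size at which a small fixed relative distance is attainable is $\ell^{\Theta(m)}$. For $\ell\le m$ this order is reached by type-1 codes. Thus the necessary condition $s=O(\ell^m)$ is sufficient up to a constant factor in the exponent. For arrays of fixed size and unrestricted type it is sufficient as it stands.

The constants $\gamma$ and $\delta$ obtained here are very small. We have not shown that $\gamma$ can approach $1$ while $\delta$ stays independent of $m$. Nor do the results cover a prescribed weight matrix or independent random shifts in all positions.

\begin{thebibliography}{99}
\bibitem{G} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{MD} D.~J.~C. MacKay and M.~C. Davey, ``Evaluation of Gallager codes for short block length and high rate applications,'' in \emph{Codes, Systems, and Graphical Models}. Springer, 2001.
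\bibitem{F} M.~P.~C. Fossorier, ``Quasi-cyclic low-density parity-check codes from circulant permutation matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{SV} R.~Smarandache and P.~O. Vontobel, ``Quasi-cyclic LDPC codes: Influence of proto- and Tanner-graph structure on minimum Hamming distance upper bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{FR} A.~Frolov and P.~Rybin, ``Upper bounds on the minimum distance of quasi-cyclic LDPC codes revisited,'' arXiv:1401.2120, 2014.
\bibitem{K} K.~Kasai, ``CPM-LDPC codes attaining the minimum-distance bound,'' arXiv:2609.16836, 2026.
\bibitem{CPW} C.~L. Chen, W.~W. Peterson, and E.~J. Weldon, ``Some results on quasi-cyclic codes,'' \emph{Inform. Control}, vol.~15, 1969.
\bibitem{Ka} T.~Kasami, ``A Gilbert--Varshamov bound for quasi-cyclic codes of rate 1/2,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
\bibitem{PK} P.~Panteleev and G.~Kalachev, ``Quantum LDPC codes with almost linear minimum distance,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
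\bibitem{JMOPT} F.~G. Jeronimo, T.~Mittal, R.~O'Donnell, P.~Paredes, and M.~Tulsiani, ``Explicit abelian lifts and quantum LDPC codes,'' arXiv:2112.01647, 2021.
\bibitem{ACKM} N.~Agarwal, K.~Chandrasekaran, A.~Kolla, and V.~Madan, ``On the expansion of group-based lifts,'' \emph{SIAM J. Discrete Math.}, vol.~33, 2019.
\bibitem{HJZZ} S.~H\"ost, R.~Johannesson, K.~Sh. Zigangirov, and V.~V. Zyablov, ``Active distances for convolutional codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{Ma} J.~L. Massey, ``Shift-register synthesis and BCH decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, 1969.
\bibitem{Ta} R.~M. Tanner, ``Minimum-distance bounds by graph analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{SS} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{AR} N.~Alon and Y.~Roichman, ``Random Cayley graphs and expanders,'' \emph{Random Structures Algorithms}, vol.~5, 1994.
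\bibitem{GKS} A.~Guo, S.~Kopparty, and M.~Sudan, ``New affine-invariant codes from lifting,'' in \emph{Proc. ITCS}, 2013.
\end{thebibliography}

\end{document}
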